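\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\toset}{\rightrightarrows}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\inpr}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Ran}{Ran}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Backward Penalty Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the theorem of Banert and Bo\c{t} on the weak ergodic convergence of a backward penalty scheme for $0\in Ax+Dx+N_C(x)$, where $C$ is the set of zeros of a maximally monotone operator. Distances are measured from a reference point that is shifted at each step of the splitting. The central estimate then consists of three inequalities, one for each operator, and Minty's theorem is the only result needed from monotone operator theory. The proof does not use cocoercivity, so one forward step suffices whenever $D$ is monotone and Lipschitz continuous. The same device gives the convergence of the scheme with two forward steps, and the strong convergence of both schemes when $A$ is strongly monotone.\vspace{1ex}

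\noindent\textbf{Key Words.} backward penalty algorithm, monotone inclusion, ergodic convergence, Fitzpatrick function, resolvent\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 65K05, 90C25

\section{Introduction and preliminaries}
\subsection{Motivation}
This article concerns the inclusion
\[
  0\in Ax+Dx+N_C(x)
\]
in a real Hilbert space, where $A$ and $B$ are maximally monotone, $C=\zer B\neq\emptyset$, and $D$ is single-valued and monotone. Banert and Bo\c{t} \cite{BB} solve it by repeating a forward step for $D$, a backward step for $A$ and a penalized backward step for $B$. Their main result \cite[Theorem 1]{BB} states that, for cocoercive $D$ and under the hypotheses \eqref{H} recalled below, the weighted averages of the iterates converge weakly to a solution. It extends a theorem of Attouch, Czarnecki and Peypouquet \cite{ACP}, and its hypotheses come from Bo\c{t} and Csetnek \cite{BC}.

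The difficulty is that the three operators are evaluated at three different points. The proof in \cite{BB} adds the corresponding inequalities, moves their linear terms to a common point, and absorbs the resulting cross terms by completing squares, with the help of cocoercivity and an eventual bound on the step sizes. Related schemes are analyzed in the same manner in \cite{BC,NP,QSP}. We keep the linear terms inside the squared norm instead. The right-hand side of the inequality for one operator is then the left-hand side of the inequality for the next, and no cross terms have to be absorbed.

In Section \ref{sec:one} we prove the theorem in this way, assuming only that $D$ is monotone and Lipschitz continuous. For such operators \cite{BB} adds a second forward step in the manner of Tseng \cite{Tseng}. The idea that averaging with vanishing step sizes can replace cocoercivity is classical in the absence of penalization (see \cite{Bruck,Passty}). Among recent penalty and diagonal methods, \cite{QSP} handles a Lipschitz operator with one forward step by adding a Tikhonov term, and \cite{BCCH} does so by a reflection. Both evaluate the resolvent of a weighted sum of the set-valued operators, so they concern different iterations.

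In Section \ref{sec:two} we apply the same argument to the scheme with two forward steps, which completes the proofs of Theorems 1--4 of \cite{BB}. A final example shows what changes when cocoercivity is dropped.

\subsection{Notation and preliminary results}
Throughout, $\Hh$ is a real Hilbert space and $\NN=\{1,2,\ldots\}$. A \emph{weak cluster point} of a sequence is the limit of a weakly convergent subsequence. The graph, range and set of zeros of $M:\Hh\toset\Hh$ are written $\Graph M$, $\Ran M$ and $\zer M$. If
\[
  \inpr{x-y}{a-b}\geq\gamma\norm{x-y}^2\qquad\text{for all }(x,a),(y,b)\in\Graph M,
\]
then $M$ is called \emph{monotone} in the case $\gamma=0$ and \emph{$\gamma$-strongly monotone} in the case $\gamma>0$. A monotone operator without a proper monotone extension is \emph{maximally monotone}. By Minty's theorem \cite{Minty}, the \emph{resolvent} $J_{\lambda M}=(\Id+\lambda M)^{-1}$ of such an operator is, for every $\lambda>0$, a nonexpansive map defined on all of $\Hh$. The \emph{Fitzpatrick function} \cite{Fitz} of $M$ is
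\[
  \varphi_M(u,p)=\sup\{\inpr{u}{b}+\inpr{y}{p}-\inpr{y}{b} \mid (y,b)\in\Graph M\}.
\]

A map $D:\Hh\to\Hh$ is \emph{$\eta$-cocoercive}, where $\eta>0$, if $\inpr{x-y}{Dx-Dy}\geq\eta\norm{Dx-Dy}^2$ for all $x,y\in\Hh$. It is then monotone and $\eta^{-1}$-Lipschitz continuous. For a nonempty set $C\subseteq\Hh$, the \emph{support function} is $\sigma_C(p)=\sup_{y\in C}\inpr{y}{p}$. The \emph{normal cone} $N_C(u)$ is $\{p\in\Hh\mid\sigma_C(p)=\inpr{u}{p}\}$ for $u\in C$ and is empty otherwise.

Every backward step below is handled by the following form of the gradient inequality for the squared norm.

\begin{lemma}\label{lem:shift}
Let $x,x',u,v\in\Hh$, $\lambda>0$ and $\varepsilon\in\RR$ satisfy
\begin{equation}\label{eq:step}
  \inpr{x-x'-\lambda v}{x'-u}\geq-\varepsilon.
\end{equation}
Then, for every shift $s\in\Hh$,
\[
  \norm{x'-u}^2+2\lambda\inpr{s+v}{x'-u}\leq\norm{x-u+\lambda s}^2+2\varepsilon.
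\]
\end{lemma}
\begin{proof}
Take $a=x'-u$ and $b=x-u+\lambda s$ in $\norm{a}^2+2\inpr{b-a}{a}\leq\norm{b}^2$.
\end{proof}

If $M$ is monotone, $x-x'\in\lambda Mx'$ and $v\in Mu$, then \eqref{eq:step} holds with $\varepsilon=0$. If $M$ is $\gamma$-strongly monotone, it holds with $\varepsilon=-\gamma\lambda\norm{x'-u}^2$.

Given points $x_n\in\Hh$ and positive numbers $\lambda_n$ with $\sum_{n\in\NN}\lambda_n=+\infty$, we put
\begin{equation}\label{eq:z}
  \tau_n=\sum_{k=1}^n\lambda_k,\qquad z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k\qquad(n\in\NN).
\end{equation}
The passage to the limit is classical, and we prove it only to be self-contained. Step (a) below is the deterministic form of the argument of Robbins and Siegmund \cite{RS}. Steps (b) and (c) follow Passty \cite{Passty} and Opial \cite{Opial}, except that testing at one resolvent point takes the place of a theorem on the maximality of sums. The number $j$ is merely the index of the starting point, which differs between the two schemes.

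\begin{lemma}\label{lem:limit}
Let $T:\Hh\toset\Hh$ be maximally monotone, let $D:\Hh\to\Hh$ be $L$-Lipschitz continuous, and suppose that $M=T+D$ has a zero. Let $j\in\{0,1\}$, let $(x_n)_{n\geq j}$ be a sequence in $\Hh$, and let $\lambda_n$ and $z_n$ be as in \eqref{eq:z}. Assume that for every $(u,w)\in\Graph M$ there is a nonnegative sequence $(\delta_n)_{n\in\NN}\in\ell^1$ such that the numbers $r_n=1+\norm{x_{n+j}-u}^2$ satisfy
\begin{equation}\label{eq:fejer}
  r_n+2\lambda_n\inpr{w}{x_n-u}\leq(1+\delta_n)\,r_{n-1}\qquad\text{for all }n\in\NN.
\end{equation}
Then $\norm{x_n-u}$ converges for every $u\in\zer M$, and $(z_n)_{n\in\NN}$ converges weakly to a zero of $M$.
\end{lemma}
\begin{proof}
(a) Let $u\in\zer M$ and $w=0$. Then $r_n/\prod_{k=1}^n(1+\delta_k)$ is nonincreasing and the products have a finite limit, so $\norm{x_n-u}$ converges. In particular, $(x_n)$ and $(z_n)$ are bounded.

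(b) Let $z$ be a weak cluster point of $(z_n)$. For any $(u,w)\in\Graph M$ the sequence $(r_n)$ is bounded, and summing \eqref{eq:fejer} gives
\[
  2\tau_N\inpr{w}{z_N-u}\leq r_0+\sum_{n\in\NN}\delta_nr_{n-1}<+\infty\qquad\text{for all }N\in\NN.
\]
As $\tau_N\to+\infty$, we get $\inpr{w}{z-u}\leq0$. Now fix $t>0$ with $tL<1$, and choose $u=J_{tT}(z-tDz)$ and $w=t^{-1}(z-u)-Dz+Du\in Mu$. Then
\[
  0\geq\inpr{w}{z-u}\geq(t^{-1}-L)\norm{z-u}^2.
\]
Hence $u=z$ and $w=0$, that is, $z\in\zer M$.

(c) If $z$ and $z'$ are weak cluster points of $(z_n)$, then
\[
  2\inpr{x_n}{z-z'}=\norm{x_n-z'}^2-\norm{x_n-z}^2+\norm{z}^2-\norm{z'}^2
\]
converges by (a) and (b). So do its weighted averages $2\inpr{z_n}{z-z'}$. Therefore $\inpr{z}{z-z'}=\inpr{z'}{z-z'}$, which means $z=z'$. Being bounded, $(z_n)$ converges weakly to this point.
\end{proof}

\section{The scheme with one forward step}\label{sec:one}
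We work in the following setting, which includes that of an $\eta$-cocoercive $D$ by taking $L=\eta^{-1}$.

\begin{problem}\label{prob}
Let $A,B:\Hh\toset\Hh$ be maximally monotone with $C=\zer B\neq\emptyset$, and let $D:\Hh\to\Hh$ be monotone and $L$-Lipschitz continuous. Find $x\in\Hh$ such that
\[
  0\in Ax+Dx+N_C(x).
\]
\end{problem}

Fix sequences $(\lambda_n)_{n\in\NN}$ and $(\beta_n)_{n\in\NN}$ of positive numbers. With its first two steps written on one line, \cite[Algorithm 1]{BB} reads as follows.

\begin{algorithm}\label{alg:one}
Starting from $x_0\in\Hh$, compute for $n\in\NN$
\begin{align*}
  y_n&=J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}),\\
  x_n&=J_{\lambda_n\beta_nB}\,y_n.
\end{align*}
\end{algorithm}

For $p\in\Ran N_C$ we abbreviate
\[
  \varepsilon_n(p)=\lambda_n\beta_n\left(\sup_{\tilde u\in C}\varphi_B\Bigl(\tilde u,\frac p{\beta_n}\Bigr)-\sigma_C\Bigl(\frac p{\beta_n}\Bigr)\right).
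\]
Let $p\in N_C(u)$ and $x'=J_{\lambda_n\beta_nB}\,x$. As in \cite{BB,BC}, we take $\tilde u=u$ and insert the pair $\bigl(x',(x-x')/(\lambda_n\beta_n)\bigr)\in\Graph B$ into the definition of $\varphi_B$. Since $\sigma_C(p/\beta_n)=\inpr{u}{p/\beta_n}$, this gives
\begin{equation}\label{eq:pen}
  \inpr{x-x'-\lambda_np}{x'-u}\geq-\varepsilon_n(p).
\end{equation}
Thus the penalty step satisfies \eqref{eq:step} with $p$ in the role of $v$. The case $x=x'=u$ shows that $\varepsilon_n(p)\in[0,+\infty]$. Estimates with $\varepsilon_n(p)=+\infty$ on their right-hand side hold trivially.

\begin{lemma}\label{lem:one}
Let $v\in Au$ and $p\in N_C(u)$, and put $g=v+Du$ and $w=g+p$. The iterates of Algorithm \ref{alg:one} satisfy, for all $n\in\NN$,
\[
  \norm{x_n-u}^2+2\lambda_n\inpr{w}{x_n-u}\leq(1+L^2\lambda_n^2)\norm{x_{n-1}-u}^2+\lambda_n^2\norm{g}^2+2\varepsilon_n(p).
\]
\end{lemma}
\begin{proof}
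We go backwards through the iteration:
\begin{align}
  &\norm{x_n-u}^2+2\lambda_n\inpr{w}{x_n-u}-2\varepsilon_n(p)\nonumber\\
  &\qquad\leq\norm{y_n-u+\lambda_ng}^2\label{eq:B}\\
  &\qquad\leq\norm{x_{n-1}-u-\lambda_n(Dx_{n-1}-Du)}^2+\lambda_n^2\norm{g}^2\label{eq:A}\\
  &\qquad\leq(1+L^2\lambda_n^2)\norm{x_{n-1}-u}^2+\lambda_n^2\norm{g}^2.\label{eq:D}
\end{align}
Inequality \eqref{eq:B} is Lemma \ref{lem:shift} for the step with $B$, using \eqref{eq:pen} and the shift $s=g$. Inequality \eqref{eq:A} is Lemma \ref{lem:shift} for the step with $A$, using $\varepsilon=0$ and $s=Du$, with $\lambda_n^2\norm{g}^2$ added to both sides. Inequality \eqref{eq:D} follows by expanding the square, since $D$ is monotone and $L$-Lipschitz continuous.
\end{proof}

The hypotheses are exactly those of \cite{BB}:
\begin{equation}\label{H}
  \left.
  \begin{array}{rl}
    \text{(i)}&A+N_C\text{ is maximally monotone and }\zer(A+D+N_C)\neq\emptyset;\\[1ex]
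    \text{(ii)}&\sum_{n\in\NN}\varepsilon_n(p)<+\infty\text{ for every }p\in\Ran N_C;\\[1ex]
    \text{(iii)}&(\lambda_n)_{n\in\NN}\in\ell^2\setminus\ell^1.
  \end{array}
  \right\}\tag{H\textsubscript{fitz}}
\end{equation}

\begin{theorem}\label{thm:one}
In the setting of Problem \ref{prob}, assume \eqref{H}. Then the averages \eqref{eq:z} of the iterates of Algorithm \ref{alg:one} converge weakly to a point of $\zer(A+D+N_C)$.
\end{theorem}
\begin{proof}
Every $(u,w)\in\Graph(A+D+N_C)$ is of the form considered in Lemma \ref{lem:one}. That lemma yields \eqref{eq:fejer} with $j=0$ and
\[
  \delta_n=(L^2+\norm{g}^2)\lambda_n^2+2\varepsilon_n(p),
\]
which is summable by (ii) and (iii). By (i), Lemma \ref{lem:limit} applies with $T=A+N_C$.
\end{proof}

\begin{remark}
For cocoercive $D$, Theorem \ref{thm:one} is \cite[Theorem 1]{BB}. The lines \eqref{eq:B}--\eqref{eq:D} replace \cite[Lemma 3]{BB}, which carries four additional quadratic terms. Those terms give information on the increments of the iteration, but none of the convergence statements requires them. Since \eqref{eq:B}--\eqref{eq:D} hold for all step sizes, there is also no initial block of iterations to split off from the averages.
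\end{remark}

Strong convergence needs only a different value of $\varepsilon$ in \eqref{eq:A}.

\begin{theorem}\label{thm:onestrong}
If, in addition to the assumptions of Theorem \ref{thm:one}, $A$ is $\gamma$-strongly monotone, then the iterates $x_n$ of Algorithm \ref{alg:one} converge strongly to the unique zero of $A+D+N_C$.
\end{theorem}
\begin{proof}
Let $u$ be a zero and $w=0$. In deriving \eqref{eq:A} we may now take $\varepsilon=-\gamma\lambda_n\norm{y_n-u}^2$, so \eqref{eq:fejer} improves to
\begin{equation}\label{eq:strong}
  r_n+2\gamma\lambda_n\norm{y_n-u}^2\leq(1+\delta_n)\,r_{n-1}.
\end{equation}
Since $(r_n)$ is bounded, summation gives $\sum_{n\in\NN}\lambda_n\norm{y_n-u}^2<+\infty$, and hence $\liminf_{n}\norm{y_n-u}=0$. The resolvents of $B$ are nonexpansive and fix $u$, so $\norm{x_n-u}\leq\norm{y_n-u}$. The limit of $\norm{x_n-u}$, which exists by Lemma \ref{lem:limit}, is therefore $0$. As $u$ was an arbitrary zero, uniqueness follows too.
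\end{proof}

\section{The scheme with two forward steps}\label{sec:two}
We remain in the setting of Problem \ref{prob}. After elimination of two auxiliary variables, \cite[Algorithm 2]{BB} takes the following form.

\begin{algorithm}\label{alg:two}
Starting from $x_1\in\Hh$, compute for $n\in\NN$
\begin{align*}
  y_n&=J_{\lambda_nA}(x_n-\lambda_nDx_n),\\
  x_{n+1}&=J_{\lambda_n\beta_nB}\bigl(y_n+\lambda_n(Dx_n-Dy_n)\bigr).
\end{align*}
\end{algorithm}

In \eqref{eq:z} the weight $\lambda_n$ now multiplies the input of the $n$th iteration rather than its output. A different choice of shifts puts the linear term at that point.

\begin{lemma}\label{lem:two}
Let $u,v,p,g,w$ be as in Lemma \ref{lem:one}. The iterates of Algorithm \ref{alg:two} satisfy, for all $n\in\NN$ and with $d_n=Dx_n-Dy_n$,
\[
  \norm{x_{n+1}-u}^2\leq\norm{x_n-u-\lambda_nw}^2+\lambda_n^2\norm{d_n-p}^2+2\varepsilon_n(p).
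\]
\end{lemma}
\begin{proof}
Following Solodov and Svaiter \cite{SS}, we read the first line of the algorithm as a backward step for the monotone operator $A+D$:
\[
  (x_n-\lambda_nd_n)-y_n\in\lambda_n(A+D)y_n,\qquad\text{while}\qquad g\in(A+D)u.
\]
Apply Lemma \ref{lem:shift} first to the step with $B$, using \eqref{eq:pen} and $s=-p$, and then to the step with $A+D$, using $\varepsilon=0$ and $s=d_n-w$. Since $d_n-w+g=d_n-p$, we obtain
\begin{align*}
  \norm{x_{n+1}-u}^2-2\varepsilon_n(p)&\leq\norm{y_n-u+\lambda_n(d_n-p)}^2\\
  &\leq\norm{x_n-u-\lambda_nw}^2+\lambda_n^2\norm{d_n-p}^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:two}
In the setting of Problem \ref{prob}, assume \eqref{H}. Then the averages \eqref{eq:z} of the iterates of Algorithm \ref{alg:two} converge weakly to a point of $\zer(A+D+N_C)$. If $A$ is $\gamma$-strongly monotone, this zero is unique and $(x_n)_{n\in\NN}$ converges strongly to it.
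\end{theorem}
\begin{proof}
Let $u,v,p,g,w$ be as in Lemma \ref{lem:one}. As $u=J_{\lambda_nA}(u+\lambda_nv)$, nonexpansiveness gives
\[
  \norm{y_n-u}\leq(1+L\lambda_n)\norm{x_n-u}+\lambda_n\norm{g}.
\]
Moreover, $\norm{d_n}\leq L(\norm{x_n-u}+\norm{y_n-u})$ and $(\lambda_n)$ is bounded. Hence there is a constant $K$, independent of $n$, with
\[
  \norm{w}^2+\norm{d_n-p}^2\leq K(1+\norm{x_n-u}^2).
\]
Expanding $\norm{x_n-u-\lambda_nw}^2$ in Lemma \ref{lem:two} now gives \eqref{eq:fejer} with $j=1$ and $\delta_n=K\lambda_n^2+2\varepsilon_n(p)$. The first claim follows from Lemma \ref{lem:limit}.

If $A$ is $\gamma$-strongly monotone, so is $A+D$. For a zero $u$ and $w=0$, taking $\varepsilon=-\gamma\lambda_n\norm{y_n-u}^2$ in the step with $A+D$ yields \eqref{eq:strong}, and again $\liminf_n\norm{y_n-u}=0$. Finally, $\norm{x_{n+1}-u}\leq\norm{y_n-u}+\lambda_n\norm{d_n}$, where $(d_n)$ is bounded and $\lambda_n\to0$. So the limit of $\norm{x_n-u}$ is $0$, which also proves uniqueness.
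\end{proof}

\begin{remark}
The primal-dual method of \cite[Section 4]{BB} is Algorithm \ref{alg:two} applied in a product space. The second forward step is used there because the single-valued operator on that space is monotone and Lipschitz continuous but need not be cocoercive (see \cite[Remark 3]{BB}). By Theorems \ref{thm:one} and \ref{thm:onestrong}, Algorithm \ref{alg:one} solves the same product space inclusion under the same hypotheses.
\end{remark}

\section{An example}
Forward steps along a skew operator lead away from its zeros. The following standard example shows how this fits with Theorem \ref{thm:one}.

\begin{example}
Let $\Hh=\RR^2$, $A=B=0$, and let $D$ be the rotation by a right angle. Then $D$ is monotone and $1$-Lipschitz continuous but not cocoercive. We have $C=\Hh$, $\Ran N_C=\{0\}$ and $\varepsilon_n(0)=0$, and the only solution is $0$. Thus (i) and (ii) in \eqref{H} hold. Algorithm \ref{alg:one} gives
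\[
  \norm{x_n}^2=(1+\lambda_n^2)\norm{x_{n-1}}^2,
\]
so Lemma \ref{lem:one} holds with equality at $u=0$. For $x_0\neq0$ the distance to the solution increases at every step, and it stays bounded exactly when $(\lambda_n)_{n\in\NN}\in\ell^2$. For $(\lambda_n)_{n\in\NN}\in\ell^2\setminus\ell^1$ the averages nevertheless converge to $0$ by Theorem \ref{thm:one}. In particular, they cannot be replaced by the iterates in that theorem.
\end{example}

\begin{thebibliography}{99}

\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, \emph{SIAM J. Optim.} 21 (2011), 149--173.

\bibitem{BB} S. Banert, R. I. Bo\c{t}, Backward penalty schemes for monotone inclusion problems, \emph{J. Optim. Theory Appl.} 166 (2015), 930--948. Statement numbers refer to the preprint arXiv:1407.0258 of July 2014.

\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek, D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

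\bibitem{BC} R. I. Bo\c{t}, E. R. Csetnek, Forward-backward and Tseng's type penalty schemes for monotone inclusion problems, \emph{Set-Valued Var. Anal.} 22 (2014), 313--331.

\bibitem{Bruck} R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, \emph{J. Math. Anal. Appl.} 61 (1977), 159--164.

\bibitem{Fitz} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{NP} N. Nimana, N. Petrot, Generalized forward-backward splitting with penalization for monotone inclusion problems, arXiv:1710.11307.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

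\bibitem{Passty} G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.

\bibitem{QSP} S. Qu, M. Staudigl, J. Peypouquet, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495.

\bibitem{RS} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: \emph{Optimizing Methods in Statistics}, Academic Press, New York, 1971, 233--257.

\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\end{thebibliography}

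\end{document}
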